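\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cof}{\textsc{CoF}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}

\title{Tuning Individual Fairness in Feature-Based Pricing:\\ Hardness and a Sharp Stability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pricing is $\alpha$-fair if the prices of any two market segments differ by at most $\alpha$ times the distance between their features. Das et al.\ solved the seller's problem in closed form for two segments and two valuations. We ask how much of this simplicity survives with $K$ segments, when the seller maximizes revenue exactly and $\alpha$ varies. With two valuations and three Euclidean features, we show that consumer surplus, as a function of $\alpha$, can follow the truth table of any Boolean circuit. The price paid by most of the market can swing between the two valuations $2^{\Omega(\sqrt K)}$ times, and choosing $\alpha$ to maximize consumer surplus is NP-hard to approximate within $2^{K^c}$ for every constant $c$. With revenue functions that are concave on a common interval, we show that the least optimal prices travel at most $K-1$ times the length of that interval, and that the constant $K-1$ is sharp. This gives an additive approximation scheme for choosing $\alpha$. On general metrics, exponentially small error remains NP-hard.
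\end{abstract}

\section{Introduction}

Online sellers use consumer features to decide who pays what. One way to limit this practice is to require that similar consumers see similar prices. Das, Dhamal, Ghalme, Jain and Gujar~\cite{das} formalized the requirement as \emph{$\alpha$-fairness}. The parameter $\alpha$ is the permitted price difference per unit of feature distance. Setting $\alpha=0$ forces a uniform price, and a large $\alpha$ leaves the seller unregulated.

Their results suggest that the effect of $\alpha$ is easy to describe. For two segments and two valuations, the optimal \emph{fair feature-based pricing} (FFP) is one of four explicit price vectors. For concave revenue functions, an explicit rule bounds the \emph{cost of fairness} (\cof) by a simple nonincreasing function of $\alpha$. A similar description of the exact optimum for many segments would be valuable. A regulator has to choose $\alpha$, and to do so it must anticipate the seller's response at every level.

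In this paper, we establish limits on such a description. We also show that concavity, which separates bounded from unbounded cost of fairness in~\cite{das}, separates stable from erratic prices.

\paragraph{Our Contributions}
Throughout, the seller maximizes revenue exactly. We first consider two valuations and features in Euclidean $\mathbb R^3$ (Section~\ref{sec:discrete}). From any Boolean circuit we construct a market of polynomial size in which the optimal FFP evaluates the circuit on an input encoded by $\alpha$ (Theorem~\ref{thm:universal}). The output decides whether about two thirds of the population is offered the low valuation or nearly the high one. As a result, a single market with $K$ segments can need $2^{\Omega(\sqrt K)}$ cases in place of the four in~\cite{das} (Corollary~\ref{cor:cases}). It is also NP-hard to find an $\alpha$ that gives consumers a $2^{-K^c}$ fraction of the best attainable surplus, for any constant $c$ (Corollary~\ref{cor:hard}).

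Next, we consider revenue functions that are concave on a common interval of length $\Delta$ (Section~\ref{sec:concave}). We bound the movement of the least optimal prices by the growth of a minimum spanning tree. Over all $\alpha\ge0$, no price travels more than $(K-1)\Delta$ (Theorem~\ref{thm:stable}). This constant cannot be lowered, even with one feature (Example~\ref{ex:tight}). The regulator can therefore get within $\epsilon\Delta$ of the best consumer surplus by solving $O(K/\epsilon)$ pricing problems (Corollary~\ref{cor:alg}). On general metrics, no algorithm does this in time polynomial in the input size and $\log(1/\epsilon)$, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:concavehard}).

Both hardness constructions use exponentially small numbers, written with polynomially many bits. They make no claim about sellers who settle for approximately optimal revenue.

\section{Related Work}

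The notion of $\alpha$-fairness applies the Lipschitz condition of Dwork et al.~\cite{dwork} to prices. Bergemann, Castro and Weintraub~\cite{bcw} showed that a uniform price earns half of the unregulated revenue when revenue functions are concave on a common bounded support, and \cite{das} extended this guarantee to $\alpha>0$. Alon, Mansour and Tennenholtz~\cite{alon} studied revenue maximization with bounded price differences along the edges of a social network. These works treat the constraint as given.

Cohen, Elmachtoub and Lei~\cite{cohen} studied how welfare changes with the strength of fairness constraints between groups, and found that it need not change monotonically. Xu et al.~\cite{xu} studied a single cap on the range of prices of a fully informed seller. For monotone hazard rate valuations, they proved that tightening the cap always raises consumer surplus. We study the same kind of question for pairwise caps that come from a metric. We are not aware of earlier hardness results for choosing the fairness level, or of earlier bounds on the total movement of the prices.

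Our techniques are closest to parametric optimization. Exponentially long solution paths are known for minimum-cost flow~\cite{zadeh} and for the Lasso~\cite{mairal}. Carstensen~\cite{carstensen} gave a parametric network problem whose number of breakpoints is exponential in the square root of the number of variables, so a count of this order is not new in itself. Disser and Skutella~\cite{disser} proved that it is NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc. The two crossed tracks in our proof of Theorem~\ref{thm:concavehard} follow the counting gadgets of~\cite{zadeh,disser}.

Many breakpoints do not by themselves produce large changes in prices, as Theorem~\ref{thm:stable} and Corollary~\ref{cor:pieces} together show. Theorem~\ref{thm:universal} produces changes of nearly the full price range, in a prescribed pattern, with a parameter that only rescales a metric. Its proof borrows the use of geometric weights to simulate monotone circuits from~\cite{gss}. Its geometry is related to the fact that a union of unit balls in $\mathbb R^3$ can have quadratic complexity~\cite{bd}. Our stability lemma is a rescaled form of the lattice exchange argument of Topkis~\cite{topkis}.

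\section{Preliminaries}

A monopolist sells one product, in unlimited supply, to $K\ge2$ segments. Segment $i$ has feature $x_i$, population share $\beta_i>0$ and valuation distribution $\mathcal F_i$ on a set $\mathcal V$. The features are distinct points of a metric space, with distances $d_{ij}$. We write $z^+=\max\{z,0\}$.

\subsection{Pricing Model}

A consumer buys when her valuation is at least her price. The revenue per consumer of segment $i$ is $\pi_i(p)=p\Pr_{v\sim\mathcal F_i}[v\ge p]$, and its \emph{peak} $\widehat p_i$ is a maximizer of $\pi_i$. A price vector $\p$ yields revenue and consumer surplus
\[
\Pi(\p)=\sum_i\beta_i\pi_i(p_i),\qquad
\CS(\p)=\sum_i\beta_i\,\mathbb E_{v\sim\mathcal F_i}(v-p_i)^+ .
\]

\begin{definition}[$\alpha$-fairness~\cite{das}]
A vector $\p$ is \emph{$\alpha$-fair} if $|p_i-p_j|\le\alpha d_{ij}$ for all $i,j$. An \emph{optimal $\alpha$-FFP} maximizes $\Pi$ over such vectors. Its revenue is $\Pi^\star(\alpha)$, and its cost of fairness is $\Pi(\widehat\p)/\Pi^\star(\alpha)$.
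\end{definition}

The coordinatewise minimum and maximum of two $\alpha$-fair vectors are $\alpha$-fair. Adding a constant to all prices also preserves $\alpha$-fairness.

\paragraph{Choosing the Fairness Level}
The regulator announces $\alpha$, and the seller responds with an optimal $\alpha$-FFP.

\begin{definition}[Regulator's problem]
Let $\CS(\alpha)$ be the largest consumer surplus of an optimal $\alpha$-FFP. The \emph{regulator's problem} is to maximize $\CS(\alpha)$ over $\alpha\ge0$. Approximation is measured against $\sup_\alpha\CS(\alpha)$.
\end{definition}

This definition breaks the seller's ties in favor of consumers. Our hardness results hold under every tie-breaking rule.

\section{Tuning FFP for Discrete Valuations}\label{sec:discrete}

In this section $\mathcal V=\{1,2\}$. We describe the optimal FFP (Section~\ref{ssec:served}), construct a market from a circuit (Section~\ref{ssec:universal}), and derive the lower bounds (Section~\ref{ssec:conseq}).

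\subsection{Optimal FFP for Two Valuations}\label{ssec:served}

Let segment $i$ contain a mass $\ell_i$ of \emph{low} consumers, with valuation $1$, and a mass $h_i$ of \emph{high} consumers, with valuation $2$. We do not normalize the masses. Quantities per consumer are obtained by dividing by the total mass. Put $L=\{i:\ell_i>0\}$ and $H=\sum_ih_i$. For $S\subseteq L$, let $\ell(S)=\sum_{i\in S}\ell_i$ and $d(i,S)=\min_{j\in S}d_{ij}$, and define
\[
p^S_i=1+\min\{1,\alpha d(i,S)\},\qquad
C_\alpha(S)=\sum_ih_i\bigl(1-\alpha d(i,S)\bigr)^+,\qquad
G_\alpha(S)=\ell(S)-C_\alpha(S).
\]
For the empty set, $p^\emptyset_i=2$ and $C_\alpha(\emptyset)=0$.

\begin{lemma}\label{lem:served}
Let $\p$ be an optimal $\alpha$-FFP and $S=\{i\in L:p_i\le1\}$. Then $S$ maximizes $G_\alpha$, and $p_i=p_i^S$ whenever $h_i>0$. The total revenue is $2H+G_\alpha(S)$, and the total consumer surplus is $C_\alpha(S)\le\ell(S)$.
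\end{lemma}

\begin{proof}
By fairness, a high consumer of segment $i$ pays at most $p^S_i$. A low consumer pays at most $1$, and pays nothing outside $S$. So the revenue is at most $2H+G_\alpha(S)$. For every $S'\subseteq L$, the vector $\p^{S'}$ is $\alpha$-fair and earns at least $2H+G_\alpha(S')$. Hence $S$ is a maximizer and all the bounds on payments are attained. This gives the prices and the surplus. The last inequality follows from $G_\alpha(S)\ge G_\alpha(\emptyset)=0$.
\end{proof}

For two segments, the four vectors $\p^S$ correspond to the four cases of~\cite{das}. For any $K$, the function $C_\alpha$ is submodular. So for one fixed $\alpha$ and rational data, the seller's problem can be solved in polynomial time by submodular minimization~\cite{gls}. The difficulty lies in the dependence on $\alpha$.

\subsection{Markets that Evaluate Circuits}\label{ssec:universal}

Circuits consist of NOT gates and of AND and OR gates with two inputs. We identify an input of $n\ge1$ bits with the integer $t=\sum_{k=0}^{n-1}2^kt_k$. For a small $\rho>0$, define the increasing function
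\[
\alpha(\theta)=1-\frac{\rho^3}{1+\theta}\qquad(\theta>-1).
\]
The points $\alpha(1),\dots,\alpha(2^n-1)$ cut $[0,\infty)$ into consecutive intervals $I_0,\dots,I_{2^n-1}$, each closed on the left. Let $J_t=[\alpha(t+\frac14),\alpha(t+\frac34)]\subset I_t$.

\begin{theorem}\label{thm:universal}
Given a circuit $f$ with $n$ inputs and $s$ gates, and a rational $\epsilon\in(0,\frac1{10}]$ written in binary, one can construct in polynomial time a rational $\rho$ and a market as follows. The market has valuations $\{1,2\}$, rational features in Euclidean $\mathbb R^3$, and $K=O(n^2+s)$ segments, where $K$ does not depend on $\epsilon$. One segment $o$ has $\beta_o\ge\frac23-\epsilon$. For all $\alpha\ge0$, every optimal $\alpha$-FFP $\p$ satisfies:
\begin{enumerate}
\item[(a)] if $\alpha\in I_t$ and $f(t)=0$, then $p_o\ge2-\epsilon$ and $\CS(\p)\le\epsilon$;
\item[(b)] if $\alpha\in J_t$ and $f(t)=1$, then $p_o=1$ and $\CS(\p)\ge\frac13-\epsilon$;
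\item[(c)] the cost of fairness is at most $1+\epsilon$.
\end{enumerate}
\end{theorem}

We first encode the circuit in a quadratic function of Boolean variables. We then realize this function as $G_\alpha$, up to scaling and a small error.

\subsubsection*{Encoding the Circuit}

For $\theta\in\mathbb R$, let $t(\theta)$ be the element of $\{0,\dots,2^n-1\}$ nearest to $\lfloor\theta\rfloor$.

\begin{lemma}\label{lem:logic}
One can construct in polynomial time a number $\mu>0$ and a function
\[
\Phi_\theta(y)=\sum_{u=1}^N(A_u+B_u\theta)y_u+\sum_{uw\in\mathcal E}E_{uw}y_uy_w,\qquad y\in\{0,1\}^N,
\]
with $N=O(n+s)$, $|\mathcal E|=O(n^2+s)$ and all $E_{uw}>0$. The graph $\mathcal E$ is bipartite between \emph{left} and \emph{right} variables, and variable $N$ is left. For every real $\theta$, each $y$ with $\Phi_\theta(y)>\max\Phi_\theta-\mu$ satisfies:
\begin{enumerate}
\item[(i)] $y_N\le f(t(\theta))$;
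\item[(ii)] if $\theta\in[t+\frac14,t+\frac34]$ for some $t\in\{0,\dots,2^n-1\}$, then $y_N=f(t)$, and $n$ fixed coordinates of $y$ equal the bits of $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By De Morgan's laws, we may assume that the circuit has $O(s+1)$ AND and OR gates, applied to the input bits and their negations. We may also assume that its output is a gate that feeds no other gate. Create a left variable $k^+$ for bit $k$, a right variable $k^-$ for its negation, and a left variable for each gate. On every wire that enters a gate from a left variable, insert a right \emph{copy} variable.

Give each variable a score. The scores of the bit variables are
\[
\phi_{k^+}=\theta-2^k-\sum_{j>k}2^j(1-y_{j^-})-\tfrac18,\qquad
\phi_{k^-}=2^k+\sum_{j>k}2^jy_{j^+}-\theta-\tfrac18 .
\]
A gate with inputs $u,w$ has score $y_u+y_w-\frac32$ for AND and $y_u+y_w-\frac12$ for OR. A copy of $u$ has score $y_u-\frac12$.

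Number the bit variables first, by decreasing $k$. Number the others in topological order, ending with the output. Each score then depends only on earlier variables of the opposite side, with coefficients in $[0,2^n]$. Set
\[
M=2^{n+5},\qquad \Phi_\theta(y)=\sum_uM^{-u}y_u\phi_u,\qquad \mu=M^{-N}/16 .
\]
Switching $y_u$ from $0$ to $1$ changes $\Phi_\theta$ by $M^{-u}(\phi_u+e)$, where $0\le e\le2^n/(M-1)\le\frac1{16}$. So if $\Phi_\theta(y)>\max\Phi_\theta-\mu$, then
\begin{equation}\label{eq:sign}
\phi_u\ge\tfrac18\ \Rightarrow\ y_u=1,\qquad \phi_u\le-\tfrac18\ \Rightarrow\ y_u=0 .
\end{equation}
In particular, every gate and every copy is evaluated correctly from its inputs.

(i) Let $t=t(\theta)$ and $T_k=2^k+\sum_{j>k}2^jt_j$. We show by downward induction that $y_{k^+}\le t_k$ and $y_{k^-}\le1-t_k$. The hypothesis for $j>k$ gives
\begin{equation}\label{eq:scores}
\phi_{k^+}\le\theta-T_k-\tfrac18,\qquad \phi_{k^-}\le T_k-\theta-\tfrac18 .
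\end{equation}
If $t_k=0$, then $t<2^n-1$, so $\theta<t+1\le T_k$ and $y_{k^+}=0$. If $t_k=1$, then $t>0$, so $\theta\ge t\ge T_k$ and $y_{k^-}=0$. This completes the induction. Since the gates are monotone, $y_N\le f(t)$.

(ii) Suppose that $y_{j^+}=t_j$ and $y_{j^-}=1-t_j$ for $j>k$. Then \eqref{eq:scores} holds with equality. If $t_k=1$ we get $\phi_{k^+}\ge\frac18$, and if $t_k=0$ we get $\phi_{k^-}\ge\frac18$. By \eqref{eq:sign} and the inequalities proved in (i), both variables of bit $k$ are correct. By induction all bits are correct, and so is the output.
\end{proof}

\subsubsection*{Constructing the Market}

For $\alpha=\alpha(\theta)$, put $\xi=1/(1+\theta)$, so that $1-\alpha=\rho^3\xi$. Let $R_u=A_u-B_u+\sum_{w:uw\in\mathcal E}E_{uw}$. The identities $\xi\theta=1-\xi$ and $y_uy_w=y_u+y_w-\max\{y_u,y_w\}$ give
\begin{equation}\label{eq:target}
\xi\,\Phi_\theta(y)=\sum_u(B_u+R_u\xi)y_u-\xi\sum_{uw\in\mathcal E}E_{uw}\max\{y_u,y_w\}.
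\end{equation}
Set $\Lambda=1+\max_u\max\{|B_u|,|R_u|\}$, $\eta=\rho^{10}$ and $\bar\alpha=\alpha(2^n)$.

The constants in the $O(\cdot)$ terms below do not depend on $\rho$, $\alpha$ or $y$. These constants and $1/\mu$ are at most $2^{\mathrm{poly}(n+s)}$. We will need $\rho$ to be small in terms of these numbers and $\epsilon$, so a choice $\rho=\epsilon\,2^{-\mathrm{poly}(n+s)}$ suffices.

For integers $u,w\in\{0,\dots,N\}$, define the points
\[
\mathbf a(u)=(-1+\rho^2u^2,\,2\rho u,\,0),\quad
\mathbf b(w)=(1-\rho^2w^2,\,0,\,2\rho w),\quad
\mathbf c(u,w)=\Bigl(\rho^2\tfrac{u^2-w^2}2,\,\rho u,\,\rho w\Bigr).
\]
Expanding the squares gives
\begin{equation}\label{eq:geom}
\begin{aligned}
\|\mathbf c(u,w)-\mathbf a(u')\|^2&=1+2\rho^2(u-u')^2+\rho^4\Bigl(\tfrac{u^2-w^2}2-u'^2\Bigr)^2,\\
\|\mathbf c(u,w)-\mathbf b(w')\|^2&=1+2\rho^2(w-w')^2+\rho^4\Bigl(\tfrac{u^2-w^2}2+w'^2\Bigr)^2.
\end{aligned}
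\end{equation}
Thus a ball of radius slightly above $1$ around $\mathbf c(u,w)$ picks out exactly $\mathbf a(u)$ and $\mathbf b(w)$.

Table~\ref{tab:market} lists the segments. Where it gives two features, the first is for a left variable and the second for a right variable. The number $H_0=O(\rho^4)$ is the total high mass of the variable, private and link segments.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Segment & Feature & Low mass & High mass\\
\midrule
variable $u$ & $\mathbf a(u)$ or $\mathbf b(u)$ & $\rho^6\Lambda+\rho^9B_u$ & $\rho^4\Lambda$\\
anchor of $u$ & $\mathbf a(u)-(\rho^2,0,0)$ or $\mathbf b(u)+(\rho^2,0,0)$ & $2H_0$ & $0$\\
private segment of $u$ & $\mathbf c(u,0)$ or $\mathbf c(0,u)$ & $0$ & $\rho^6(\Lambda-R_u)$\\
link $uw\in\mathcal E$, $u$ left & $\mathbf c(u,w)$ & $0$ & $\rho^6E_{uw}$\\
$o$ & $x_o=\mathbf a(N)+(0,1,0)$ & $\bar\alpha+\eta/2$ & $1$\\
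$o_1$ & $x_o+(0,1+\eta,0)$ & $2\rho^3$ & $0$\\
$o_2$ & $x_o+(0,0,1/\bar\alpha)$ & $0$ & $\bar\alpha$\\
\bottomrule
\end{tabular}
\caption{The market of Theorem~\ref{thm:universal}.}
\label{tab:market}
\end{table}

The set $L$ consists of the variables, the anchors, $o$ and $o_1$. The total mass is $3+O(\rho^3)$, and
\begin{equation}\label{eq:light}
\ell(L\setminus\{o\})=2\rho^3+O(\rho^4)\le3\rho^3-\eta .
\end{equation}
For small $\rho$, the distances have the following properties.
\begin{itemize}
\item[(D1)] A link or private segment is at distance $1+O(\rho^4)$ from its own variables, and at least $\sqrt{1+\rho^2}$ from all other variables and all anchors. This follows from \eqref{eq:geom}, because moving from a variable to its anchor adds at least $\rho^2$ to the squared distance.
\item[(D2)] The member of $L$ nearest to a variable, other than itself, is its anchor, at distance $\rho^2$.
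\item[(D3)] Segment $o$ is at distance $1$ from variable $N$ and $1+\eta$ from $o_1$. Its distance from every other member of $L\setminus\{o\}$ is at least $\sqrt{1+\rho^4}\ge1+\eta$.
\item[(D4)] Segment $o_2$ is at distance at least $1.4$ from $L\setminus\{o\}$. Segment $o$ is at distance at least $1.4$ from all link and private segments. Segment $o_1$ is at distance at least $1.4$ from every other segment except $o$.
\end{itemize}

Call $\alpha$ \emph{active} if $1-3\rho^3\le\alpha\le\bar\alpha+\eta$. An active $\alpha$ satisfies $2^{-n-1}\le\xi\le3$ and $\alpha(1+\eta)<1<\alpha\sqrt{1+\rho^2}$. Call a set $S\subseteq L$ \emph{anchored} if it contains $o_1$ and every anchor.

\begin{lemma}\label{lem:anchored}
Let $S$ maximize $G_\alpha$. If $o\in S$, or if $\alpha\in J_t$ for some $t$, then $\alpha$ is active and $S$ is anchored.
\end{lemma}

\begin{proof}
Every $\alpha\in J_t$ is active. Suppose that $o\in S$. By (D3), removing $o$ lowers $C_\alpha$ by at least $\min\{1,\alpha\}$. Optimality gives $\min\{1,\alpha\}\le\ell_o<1$, so $\alpha\le\bar\alpha+\eta/2$. The segments $o$ and $o_2$ contribute $1$ and $(\bar\alpha-\alpha)^+$ to $C_\alpha(S)$. Hence, by \eqref{eq:light},
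\[
0\le G_\alpha(S)\le\ell(L)-1-(\bar\alpha-\alpha)\le3\rho^3-(1-\alpha).
\]
So $\alpha$ is active.

By (D4), adding $o_1$ to $S$ affects only the term of $o$ in $C_\alpha$. If $o\in S$, that term does not change. If $\alpha\in J_t$, it rises by at most $1-\alpha\le\rho^3<\ell_{o_1}$. In both cases optimality forces $o_1\in S$. Given this, (D3) and (D4) show that adding an anchor does not affect the terms of $o$ and $o_2$. It therefore raises $C_\alpha$ by at most $H_0$, while it raises $\ell(S)$ by $2H_0$. So $S$ contains every anchor.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $\alpha=\alpha(\theta)$ be active, let $S$ be anchored, and let $y$ indicate the variables in $S$. If $o\notin S$, then
\begin{equation}\label{eq:switch}
G_\alpha(S\cup\{o\})-G_\alpha(S)=\eta/2-(\alpha-\bar\alpha)^+-\alpha\eta(1-y_N).
\end{equation}
Whether or not $o\in S$, we have
\begin{equation}\label{eq:approx}
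G_\alpha(S)=g(\alpha)+\rho^9\xi\,\Phi_\theta(y)+O(\rho^{10}),
\end{equation}
where $g(\alpha)$ does not depend on $S$.
\end{lemma}

\begin{proof}
Let $y_o$ indicate whether $o\in S$. By (D1)--(D4), the terms of $C_\alpha(S)$ are
\begin{align*}
\text{variable }u:\quad&\rho^4\Lambda(1-\alpha\rho^2)+(\rho^6\Lambda-\rho^9\Lambda\xi)\,y_u,\\
\text{private segment of }u:\quad&\rho^9(\Lambda-R_u)\xi\,y_u+O(\rho^{10}),\\
\text{link }uw:\quad&\rho^9E_{uw}\xi\max\{y_u,y_w\}+O(\rho^{10}),\\
o:\quad&1-\alpha(1+\eta)+\alpha\eta y_N+\alpha\bigl(1+\eta(1-y_N)\bigr)y_o,\\
o_2:\quad&(\bar\alpha-\alpha)^+y_o .
\end{align*}
The first three terms, including their errors, do not depend on $y_o$. Subtracting the coefficients of $y_o$ from $\ell_o=\bar\alpha+\eta/2$ gives \eqref{eq:switch}. This quantity is $O(\rho^{10})$, and so is $\alpha\eta y_N$. Subtracting the first two coefficients of $y_u$ from $\ell_u$ leaves $\rho^9(B_u+R_u\xi)$. Now \eqref{eq:approx} follows from \eqref{eq:target}.
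\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The market has $3N+|\mathcal E|+3$ segments, and $\beta_o=\frac23+O(\rho^3)$. Let $S$ be the maximizer that Lemma~\ref{lem:served} associates with $\p$, and let $y$ indicate its variables.

Suppose that $o\in S$ or that $\alpha$ lies in some $J_t$. By Lemma~\ref{lem:anchored}, $\alpha$ is active and $S$ is anchored. Compare $S$ with the other anchored sets, using \eqref{eq:approx} and $\xi\ge2^{-n-1}$. For small $\rho$ we get
\[
\Phi_\theta(y)\ge\max\Phi_\theta-O(\rho)>\max\Phi_\theta-\mu .
\]
So Lemma~\ref{lem:logic} applies to $y$ in both cases.

(a) Suppose that $o\in S$. Then the right side of \eqref{eq:switch} is nonnegative, which forces $y_N=1$ because $\alpha>\frac12$. Since $\alpha\in I_t$ means $t(\theta)=t$, Lemma~\ref{lem:logic}(i) gives $f(t)=1$, a contradiction. Hence $o\notin S$. Lemma~\ref{lem:served} and \eqref{eq:light} now give $2-p_o\le C_\alpha(S)\le3\rho^3$.

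(b) Lemma~\ref{lem:logic}(ii) gives $y_N=1$. Since $\alpha\le\bar\alpha$, the right side of \eqref{eq:switch} equals $\eta/2>0$. Hence $o\in S$, so $p_o=1$ and $C_\alpha(S)\ge1$. Dividing by the total mass gives the claim.

(c) Since $\ell_o<h_o$, every $S'\subseteq L$ has $G_\alpha(S')\le\ell(L\setminus\{o\})$. So the optimal total revenue lies in $[2H,2H+3\rho^3]$ for every $\alpha$. This includes the large values of $\alpha$ at which $\widehat\p$ is fair. As $H\ge1$, the cost of fairness is at most $1+\epsilon$.
\end{proof}

\subsection{Lower Bounds}\label{ssec:conseq}

\begin{corollary}\label{cor:cases}
For every $\epsilon\in(0,\frac1{10}]$ and arbitrarily large $K$, there is a market with $K$ segments, valuations $\{1,2\}$ and features in $\mathbb R^3$ with the following two properties.
\begin{enumerate}
\item[(a)] As $\alpha$ grows, the optimal price of a segment with share at least $\frac23-\epsilon$ alternates $2^{\Omega(\sqrt K)}$ times between $1$ and at least $2-\epsilon$.
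\item[(b)] Any family of sets $S$ that supplies an optimal $\p^S$ for every $\alpha$ has $2^{\Omega(\sqrt K)}$ members.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that $\epsilon$ is rational. Apply Theorem~\ref{thm:universal} to $f(t)=t_0$, so that $K=O(n^2)$. The price $p_o$ alternates along $J_0,\dots,J_{2^n-1}$. For $\alpha\in J_t$, the proof of the theorem and Lemma~\ref{lem:logic}(ii) show that every maximizer $S$ records the bits of $t$. So the $2^n$ intervals need distinct sets.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix an integer $c\ge1$ and a number $\delta<\frac13$. With valuations $\{1,2\}$ and features in $\mathbb R^3$, the regulator's problem is NP-hard to approximate within a factor $2^{K^c}$, and NP-hard to approximate within an additive error $\delta$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:universal} to an instance $f$ of circuit satisfiability. Take $\epsilon=2^{-K^c}/5$ for the first claim, and $2\epsilon<\frac13-\delta$ for the second. If $f$ is satisfiable, part (b) shows that an approximate solution $\alpha$ has $\CS(\alpha)>\epsilon$. By part (a), the index $t$ with $\alpha\in I_t$ then satisfies $f$. This index can be computed from $\alpha$ and $\rho$ in polynomial time.
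\end{proof}

By Theorem~\ref{thm:universal}(c), both corollaries hold in markets whose \cof\ is arbitrarily close to $1$. A small cost of fairness therefore does not make the effect on consumers small or predictable.

\section{Tuning FFP for Continuous Valuations}\label{sec:concave}

We now assume, as in~\cite{das}, that prices lie in $\mathcal V=[\underline v,\bar v]$ and that each $\pi_i$ is continuous and concave on this interval. Let $\Delta=\bar v-\underline v>0$.

The function $\Pi$ is separable, so the minimum and maximum of two optimal $\alpha$-FFPs are again optimal. By compactness there is a coordinatewise least optimal $\alpha$-FFP, which we denote by $\p^\star(\alpha)$. Consumer surplus is nonincreasing in each price, so $\CS(\alpha)=\CS(\p^\star(\alpha))$.

\subsection{Stability Analysis}

Let $T$ be a minimum spanning tree of the features, and define
\[
\Psi(\alpha)=\sum_{e\in T}\min\{\Delta,\alpha d_e\}.
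\]
This function is continuous and nondecreasing, and it rises from $0$ to $(K-1)\Delta$.

\begin{theorem}\label{thm:stable}
For continuous concave revenue functions on a common interval of length $\Delta$, and for all $0\le\alpha<\alpha'$,
\[
\|\p^\star(\alpha')-\p^\star(\alpha)\|_\infty\le\Psi(\alpha')-\Psi(\alpha).
\]
In particular, the total variation of each $p_i^\star$ on $[0,\infty)$ is at most $(K-1)\Delta$.
\end{theorem}

We begin with a supporting lemma.

\begin{lemma}\label{lem:contract}
Let $\p=\p^\star(\alpha)$, $\q=\p^\star(\alpha')$ and $\lambda=\alpha/\alpha'<1$. Let $m=\min_jq_j$ and $M=\max_jq_j$. Then for all $i$,
\[
\lambda q_i+(1-\lambda)m\le p_i\le\lambda q_i+(1-\lambda)M .
\]
\end{lemma}

\begin{proof}
Suppose first that $\lambda>0$. Let $m_0$ be the smallest entry of $\p$ and $\q$ together, and let $\Gamma(z)=m_0+\lambda(z-m_0)$. Define, coordinatewise,
\[
\p'=\max\{\p,\Gamma(\q)\},\qquad \q'=\min\{\q,\Gamma^{-1}(\p)\}.
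\]
Then $\p'$ is $\alpha$-fair and $\q'$ is $\alpha'$-fair. If $p_i\ge\Gamma(q_i)$, coordinate $i$ changes in neither vector. Otherwise $p_i'$ and $q_i'$ both lie in $[p_i,q_i]$, and $p_i'+\lambda q_i'=p_i+\lambda q_i$. Since $\pi_i$ lies above its chord on this interval,
\[
\pi_i(p_i')+\lambda\pi_i(q_i')\ge\pi_i(p_i)+\lambda\pi_i(q_i).
\]
Summing with weights $\beta_i$ shows that $\p'$ and $\q'$ are both optimal. As $\q$ is least, $\q'=\q$, which means $\p\ge\Gamma(\q)$. If $m_0<m$, all entries of both vectors would then exceed $m_0$, which is impossible. So $m_0=m$, and the lower bound follows.

For the upper bound, center $\Gamma$ at the largest entry $M_0$ of $\p$ and $\q$. The same chord inequality shows that $\min\{\p,\Gamma(\q)\}$ and $\max\{\q,\Gamma^{-1}(\p)\}$ are optimal. As $\p$ is least, $\p\le\Gamma(\q)$, and this forces $M_0=M$.

If $\lambda=0$, then $\p$ is a uniform price $z$. Suppose that $z<m$. Raise $\p$ and lower $\q$ by $m-z$ in every coordinate. The chord inequality with equal weights shows that both new vectors are optimal, which contradicts the choice of $\q$. If $z>M$, lowering $\p$ and raising $\q$ by $z-M$ contradicts the choice of $\p$ in the same way.
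\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By the triangle inequality, we may assume that no number $\Delta/d_e$ with $e\in T$ lies strictly between $\alpha$ and $\alpha'$. Consider the forest $T_\alpha=\{e\in T:\alpha d_e<\Delta\}$.

Since $T$ is a minimum spanning tree, segments in different components of $T_\alpha$ have $\alpha d_{ij}\ge\Delta$. The constraints between components are therefore vacuous at both levels. Both problems split over the components, and so do their least optima.

On one component, $\alpha'$-fairness bounds the spread $M-m$ of Lemma~\ref{lem:contract} by $\alpha'\sum_{e\in T_\alpha}d_e$. The lemma then gives, for every $i$,
\[
|p_i^\star(\alpha')-p_i^\star(\alpha)|\le(1-\lambda)(M-m)\le(\alpha'-\alpha)\sum_{e\in T_\alpha}d_e=\Psi(\alpha')-\Psi(\alpha).\qedhere
\]
\end{proof}

\paragraph{Tightness of the Bound}
Our remaining constructions use the following \emph{priority markets} on $\mathcal V=[0,1]$. The metric is the shortest-path metric of a connected graph with positive edge lengths. Fairness therefore needs to be checked only on edges. Fix $\kappa\in(0,\frac14]$, peaks $\widehat p_i\in[\kappa,1-\kappa]$ and any shares $\beta_i$. Let
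\[
\pi_i(p)=\min\bigl\{p,\ 1-p,\ \kappa-\sigma_i|p-\widehat p_i|\bigr\},\qquad
\sigma_i=\kappa\,2^{-i}\,\frac{\min_j\beta_j}{\beta_i}.
\]
Each $\pi_i$ is concave, vanishes at $0$ and $1$, and has the unique peak $\widehat p_i$. The ratio $\pi_i(p)/p$ is continuous and nonincreasing, and it falls from $1$ to $0$. So $\pi_i$ is the revenue function of an atomless distribution on $[0,1]$.

The \emph{greedy rule} treats the segments in the order $1,\dots,K$. It gives segment $i$ the price nearest to $\widehat p_i$ that satisfies the constraints on its edges to earlier segments.

\begin{lemma}\label{lem:greedy}
In a priority market, all optimal prices lie in $[\kappa,1-\kappa]$. If the greedy rule finds a permitted price at every step, its output is the unique optimal $\alpha$-FFP.
\end{lemma}

\begin{proof}
Clipping prices to $[\kappa,1-\kappa]$ preserves fairness, and it strictly raises revenue if it changes anything. On this interval, $\beta_i\pi_i$ has slopes $\pm\beta_i\sigma_i$, and $\beta_i\sigma_i>\sum_{j>i}\beta_j\sigma_j$.

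The greedy output $\mathbf g$ is fair. Each $g_i$ equals $\widehat p_i$ or lies between $\widehat p_i$ and an earlier price, so $\mathbf g\in[\kappa,1-\kappa]^K$. Suppose that an optimal $\p$ first differs from $\mathbf g$ at segment $i$, and let $\delta=|p_i-g_i|$. The vector
\[
\p'=\max\bigl\{\p-\delta,\ \min\{\mathbf g,\p+\delta\}\bigr\}
\]
is fair and lies coordinatewise between $\p$ and $\mathbf g$. It agrees with $\mathbf g$ on segments $1,\dots,i$, and it moves each later price by at most $\delta$.

The price $p_i$ was permitted at step $i$, so $g_i$ lies between $p_i$ and $\widehat p_i$. Hence $\Pi(\p')-\Pi(\p)\ge\delta\bigl(\beta_i\sigma_i-\sum_{j>i}\beta_j\sigma_j\bigr)>0$, a contradiction.
\end{proof}

\begin{example}[The constant $K-1$ is sharp]\label{ex:tight}
Take a priority market on a line, with $d_{i-1,i}=\kappa^i$ and with peaks that alternate between $\kappa$ and $1-\kappa$. Each segment has at most one earlier neighbor, so Lemma~\ref{lem:greedy} applies. For $k=1,\dots,K$, let $\alpha=\kappa^{-k}$. Then segment $k$ receives its peak, and
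\[
|p_K^\star(\alpha)-\widehat p_k|\le\kappa+\kappa^2+\dots\le2\kappa .
\]
So $p_K^\star$ has total variation at least $(K-1)(1-6\kappa)$. This tends to $(K-1)\Delta$ as $\kappa\to0$.
\end{example}

\subsection{Algorithm for the Regulator}

Theorem~\ref{thm:stable} suggests a grid that is uniform in $\Psi$. Given $\epsilon\in(0,1)$, proceed as follows.
\begin{enumerate}
\item Compute $T$. For $j=0,\dots,\lfloor(K-1)/\epsilon\rfloor$, find the least $\alpha_j$ with $\Psi(\alpha_j)=j\epsilon\Delta$.
\item Compute $\p^\star(\alpha_j)$ for each $j$.
\item Return the $\alpha_j$ with the largest consumer surplus.
\end{enumerate}

\begin{corollary}\label{cor:alg}
Under the assumptions of Theorem~\ref{thm:stable}, the algorithm computes $\p^\star$ at no more than $(K-1)/\epsilon+1$ levels, and it solves the regulator's problem within an additive error $\epsilon\Delta$.
\end{corollary}

\begin{proof}
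For every $\alpha$, some $j$ has $|\Psi(\alpha)-\Psi(\alpha_j)|\le\epsilon\Delta$. Also $|\CS(\p)-\CS(\q)|\le\|\p-\q\|_\infty$ for all $\p,\q$. Now apply Theorem~\ref{thm:stable}.
\end{proof}

\subsection{Limits of the Algorithm}

The work above grows linearly with $1/\epsilon$. We now rule out a polylogarithmic dependence, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:concavehard}
For general rational metrics and concave piecewise linear revenue functions on $[0,1]$, the regulator's problem is NP-hard to solve within an additive error $2^{-K-7}$.
\end{theorem}

\begin{proof}
Take a CNF formula on $n$ variables, with at least one clause and no empty clause. Let $\kappa=\frac14$, $\gamma=2^{-n-8}$, $\zeta=2^{-2n-12}$ and $\tau_k=1-2^{-k}$. Build a priority market with the following segments, in this order.
\begin{itemize}
\item $U_0$ and $W_0$ have peaks $\frac12+\gamma$ and $\frac12-\gamma$. They are joined by an edge of length $2$.
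\item For $k=1,\dots,n$, the segments $U_k$ and $W_k$ have peaks $\frac34$ and $\frac14$. The edges $U_kU_{k-1}$ and $W_kW_{k-1}$ have length $1-\tau_k$. The edges $U_kW_{k-1}$ and $W_kU_{k-1}$ have length $1+\tau_k$.
\item Each clause has a segment with peak $\frac34$. It has an edge of length $2-\tau_k$ to $U_{k-1}$ if the clause contains variable $k$, and an edge of length $2+\tau_k$ to $W_{k-1}$ if the clause contains its negation.
\item $Q$ has peak $\frac14$ and an edge of length $12$ to every clause segment.
\item $Z$ has peak $\frac12$ and an edge of length $10$ to $Q$.
\end{itemize}
Let $\beta_Z=1-\zeta$, and divide the remaining share equally. Since $K\ge2n+5$, we have $\zeta\ge2^{-K-7}$.

\emph{Prices for $\alpha<\frac1{40}$.} Put $m=\frac12+(\gamma-\alpha)^+$ and $r_0=\min\{1,\gamma/\alpha\}$, with $r_0=1$ at $\alpha=0$. Define
\begin{equation}\label{eq:fold}
s_k=r_{k-1}-\tau_k,\qquad r_k=1-|s_k|\qquad(k=1,\dots,n).
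\end{equation}
Then $s_{k+1}=2^{-k-1}-|s_k|$, so $|s_k|\le2^{-k}$ and $r_k\in[0,1]$.

We claim that the greedy rule gives $U_k$ and $W_k$ the prices $m+\alpha r_k$ and $m-\alpha r_k$. This is immediate for $k=0$. For $k\ge1$, the two intervals that constrain $U_k$ intersect, because their centers are at most $2\alpha$ apart and their radii sum to $2\alpha$. The upper end of the intersection is $m+\alpha\min\{1+s_k,1-s_k\}=m+\alpha r_k$, which is below the peak. The argument for $W_k$ is symmetric.

Give variable $k$ the value $s_k$, and its negation the value $-s_k$. Let $c_j$ be the least value of a literal in clause $j$, and let $\varphi=\max_jc_j$. The smallest upper constraint on clause $j$ is $m+\alpha(2+c_j)$. This is below $\frac34$ and at least the price of each earlier neighbor, so it is the greedy price. The interval permitted for $Q$ is then $[m+\alpha(\varphi-10),\,m+\alpha(14+\min_jc_j)]$, which is nonempty. By Lemma~\ref{lem:greedy}, the optimum is unique and satisfies
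\begin{equation}\label{eq:QZ}
p_Q=\max\bigl\{\tfrac14,\ m+\alpha(\varphi-10)\bigr\},\qquad
p_Z\ge\min\bigl\{\tfrac12,\ p_Q+10\alpha\bigr\}\ge\min\bigl\{\tfrac12,\ m+\alpha\varphi\bigr\}.
\end{equation}

\emph{If $p_Z<\frac12$ at some optimum, the formula is satisfiable.} Suppose that $\alpha\ge\frac1{40}$. Since $p_Q\ge\frac14$, raising $p_Z$ to $\frac12$ would preserve fairness and raise revenue. So $\alpha<\frac1{40}$, and \eqref{eq:QZ} gives $\varphi<0$. Setting variable $k$ to true exactly when $s_k<0$ then satisfies every clause.

\emph{If the formula is satisfiable, some $\alpha$ lowers $p_Z$.} Fix a satisfying assignment. Choose $s_k$ negative for its true variables and positive for the others. Set $|s_n|=2^{-n-1}$ and then, going backward, $|s_k|=2^{-k-1}-s_{k+1}$. By induction,
\[
2^{-n-1}\le|s_k|\le2^{-k}-2^{-n-1}.
\]
These numbers solve \eqref{eq:fold} for $r_0=\frac12+s_1$, that is, for $\alpha=\gamma/r_0\in[\gamma,2^{-7}]$. At this level $m=\frac12$ and $-\frac12\le\varphi\le-2^{-n-1}$. Hence $p_Q=\frac12+\alpha(\varphi-10)$ and $p_Z=\frac12+\alpha\varphi\le\frac12-8\zeta$.

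\emph{Consumer surplus.} Let $\omega$ be the surplus per consumer of $Z$ at price $\frac12$. Half of $Z$ buys at that price. So for a satisfiable formula,
\[
\sup_\alpha\CS(\alpha)\ge(1-\zeta)(\omega+4\zeta)\ge(1-\zeta)\omega+3\zeta .
\]
Every price vector with $p_Z\ge\frac12$ has surplus at most $(1-\zeta)\omega+\zeta$. Thus, at an $\alpha$ that is within $\zeta$ of optimal, $p^\star_Z(\alpha)<\frac12$ holds if and only if the formula is satisfiable. Linear programming decides this inequality in polynomial time.
\end{proof}

The same construction shows that the exact cost of fairness has no short piecewise description, unlike the upper bound in~\cite{das}.

\begin{corollary}\label{cor:pieces}
For every even $K\ge4$, there is a market on a general metric, with concave piecewise linear revenue functions of at most four pieces each, in which $\Pi^\star(\alpha)$ has at least $2^{K/2-1}$ linear pieces.
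\end{corollary}

\begin{proof}
Keep only $U_0,W_0,\dots,U_n,W_n$, with equal shares, so that $K=2n+2$. By \eqref{eq:fold}, $r_n$ is a function of $r_0$ whose slope switches between $1$ and $-1$ at each multiple of $2^{-n}$ in $(0,1)$. So the price $\frac12+\alpha r_n$ of $U_n$ has $2^n-1$ kinks in $(\gamma,\frac1{40})$.

The function $\Pi^\star$ is piecewise linear, as the value of a parametric linear program. Suppose that it is affine on a closed subinterval of $(\gamma,\frac1{40})$. Interpolating the optima at the two ends gives fair vectors, and by concavity they are optimal. The unique optimum is therefore affine on that subinterval. Hence every kink of the price is a kink of $\Pi^\star$.
\end{proof}

\section{Discussion}

The closed-form solution of~\cite{das} for two valuations does not extend to a short list of cases for many segments. With three features, the seller's exact response can encode any circuit, and the regulator's problem is NP-hard even to approximate. Concavity does not shorten the list of cases. It does limit the total movement of each least optimal price to $K-1$ times the price range, which is enough to choose $\alpha$ approximately.

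Several questions are left open here. Corollary~\ref{cor:cases} needs $2^{\Omega(\sqrt K)}$ cases, while Lemma~\ref{lem:served} shows only that $2^K$ suffice. Our discrete construction uses three features, and we do not know the complexity of the regulator's problem with fewer. Theorem~\ref{thm:concavehard} uses a general metric. Finally, both reductions rely on a seller who responds to very small differences in revenue. It would be interesting to study the choice of $\alpha$ against a seller who may use any nearly optimal fair pricing.

\end{document}
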